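# Training Dynamics of Softmax Self-Attention: Global Convergence and a Sharp Scaling Law without Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze plain gradient descent on the finite-sample loss of a softmax self-attention layer fitted to linear regression data. The known guarantee for this layer is an excess risk that decays geometrically to $1/n$, up to logarithms. It relies on a reparameterization, a preconditioner, a regularizer and a spectral initialization. We remove all four, together with the logarithms. From almost every initialization, gradient descent with a small constant step size reaches excess risk $O(1/n)$ and stays there forever. Its speed depends on the norm $s_\star$ of the whitened key-query matrix selected by the population dynamics. If $s_\star<1$, which a data-independent Gaussian initialization can ensure, the excess risk after $m$ steps is $O(1/n+e^{-cm})$. This threshold is sharp: if $s_\star>1$, training stalls at $n^{-2/(1+s_\star^2)+o(1)}$ for polynomially many steps, and recovers within $n^{2/3+\varepsilon}$ steps. We also determine the exponent of the test error of the finite-context predictor at every time beyond $\log^2 n$.

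## 1. Introduction

Softmax self-attention (Bahdanau et al., 2014; Vaswani et al., 2017) is hard to analyze because every prediction depends nonlinearly on every token. For Gaussian tokens it becomes linear as the context grows (Castin et al., 2025), which makes linear regression a natural test problem.

Anonymous (2026) uses this limit to design a training algorithm for a single layer. With $n$ samples and $m$ iterations, it satisfies
$$L(\theta_m)-L^\star\le K_1\frac{\log^5(n)\log^2(mn/\delta)}{n}+K_2e^{-K_3m}$$
with probability $1-\delta$. The algorithm starts from a factorization of the least squares solution. It also preconditions, regularizes, and forces the key-query matrix to vanish as $n$ grows. The preprint of the same title by Goel et al. (2026) treats multilayer residual networks from small random initialization, with a statistical error of order $\log n/n$. It retains a data-dependent reparameterization and a regularizer, and assumes a positive definite residual target. Neither result covers gradient descent on the original loss. For in-context learning, Boursier and Boyer (2025) show that gradient flow on the expected finite-prompt risk ends within $o(1)$ of its infinite-prompt counterpart.

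The obstacle is that attention with scores of constant size can concentrate more slowly than $n^{-1/2}$. Bohbot et al. (2025) identify the relevant parameter, the *attention horizon* $s$. For a fixed head whose values are independent of its scores, Yang (2026) shows that the typical pooled and tokenwise squared errors have exponents $\min\{1,2/(1+s^2)\}$ and $\min\{1,2/(1+2s^2)\}$. These come from the fluctuations of the random energy model (Bovier et al., 2002). The two exponents are therefore known at fixed weights. We show that they govern training, and that gradient descent escapes the slow regime unaided.

### 1.1. Main Contributions

In Section 3 we show that the population gradient flow reaches a global minimum from almost every initialization, for every covariance. For linear networks this is known (Bah et al., 2019), through a conservation law that fails here when the covariance is anisotropic.

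In Section 4 we give the main result, a scaling law for plain gradient descent. It yields a logarithm-free version of the bound above, uniformly in $m$. It also gives global convergence, the threshold at which geometric convergence to $1/n$ fails, and matching exponents for the test error.

The key step is a gradient inequality for the empirical loss. Whenever the finite-context error is much larger than $1/n$, it is carried by queries of large norm. Shrinking the key-query matrix while enlarging the value matrix then lowers the loss. The inequality is strong enough to keep the iterates bounded for all time, although the set of population minima is unbounded.

## 2. Model

We use the model of Anonymous (2026). The data are $y_i=Mx_i+z_i$ for $i\le n$, with independent $x_i\sim\mathcal N(0,\Sigma)$ and $z_i\sim\mathcal N(0,\Omega)$. We assume that $\Sigma\succ0$ and that $M\in\mathbb R^{p\times d}$ has rank $d$. That work needs the same assumptions for its convexity constant to be positive.

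For $\theta=(A,B)\in\mathbb R^{p\times d}\times\mathbb R^{d\times d}$, the predictor and the empirical loss are
$$\hat y_\theta(x)=A\,\frac{\sum_j e^{x^\top Bx_j}x_j}{\sum_j e^{x^\top Bx_j}},\qquad \hat L(\theta)=\frac1{2n}\sum_{i=1}^n|\hat y_\theta(x_i)-y_i|^2 .$$
The population loss replaces both sums in $\hat y_\theta$ by expectations. We also study the test loss of the predictor itself. For a fresh pair $(x,y)$, these are
$$L(\theta)=\tfrac12\mathbb E|A\Sigma B^\top x-y|^2,\qquad L_{\rm test}(\theta)=\tfrac12\mathbb E_{x,y}|\hat y_\theta(x)-y|^2 .$$
The Bayes risk is $L^\star=\frac12\operatorname{Tr}\Omega$. Unmarked matrix norms are Frobenius norms.

## 3. Structure of the population loss

For the analysis only, put
$$U=A\Sigma^{1/2},\quad V=\Sigma^{1/2}B^\top\Sigma^{1/2},\quad T=M\Sigma^{1/2},\quad E=UV-T,\quad s(\theta)=\|V\|_{\rm op}.$$
Then $L=L^\star+\frac12\|E\|^2$. Gradients are always taken with respect to $(A,B)$.

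Call $\theta_0$ *regular* if the gradient flow of $L$ from $\theta_0$ converges to a global minimum. Theorem 2 in the Appendix shows that Lebesgue-almost every point is regular. It also shows that gradient descent on $L$ from a regular point, with a small step $\eta$, converges to a global minimum $\bar\theta$. We define
$$s_\star=s(\bar\theta).$$
This number depends on $M,\Sigma,\theta_0,\eta$, and not on the sample.

## 4. Main Result

> **Algorithm 1: Gradient Descent.** Given $\theta_0$ and $\eta>0$, iterate $\theta_{m+1}=\theta_m-\eta\nabla\hat L(\theta_m)$.

We write $u=n^{\pm\varepsilon}v$ for $n^{-\varepsilon}v\le u\le n^\varepsilon v$.

**Theorem 1.** *Let $\theta_0$ be regular and $\delta\in(0,1)$. There is $\eta_0>0$ such that, for every fixed $\eta\in(0,\eta_0]$ and $\varepsilon>0$ and all sufficiently large $n$, the following hold with probability at least $1-\delta$, simultaneously for all $m\ge1$.*

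1. *(Global convergence.) We have*
$$\max\{L(\theta_m),L_{\rm test}(\theta_m)\}-L^\star\le K\Big(\frac1n+\frac1m\Big).$$
*If $m\ge n^{2/3+\varepsilon}$, then $L(\theta_m)-L^\star\le K/n$.*

2. *(Geometric convergence.) If $s_\star<1$, then*
$$L(\theta_m)-L^\star\le \frac Kn+De^{-\lambda\eta m}.$$
*If $s_\star<1/\sqrt2$, the same bound holds for $L_{\rm test}$.*

3. *(Plateau.) If $s_\star>1$ and $\log^2n\le m\le n^{c_1}$, then*
$$L(\theta_m)-L^\star=n^{\pm\varepsilon}\,n^{-2/(1+s_\star^2)}.$$

4. *(Scaling law.) If $m\ge\log^2n$, then*
$$L_{\rm test}(\theta_m)-L^\star=n^{\pm\varepsilon}\max\Big\{\frac1n,\ \min\Big\{n^{-2/(1+2s_\star^2)},\ \frac1m\Big\}\Big\}.$$

*The positive constants $D,\lambda,c_1$ depend only on $M,\Sigma,\theta_0$. Neither $K$ nor $\eta_0$ depends on $n$ or $m$.*

Both regimes occur for natural initializations (Lemma 13). Let $A_0$ and $B_0$ have independent $\mathcal N(0,\alpha^2)$ and $\mathcal N(0,\alpha^{-2})$ entries. With probability tending to one as $\alpha$ grows, $\theta_0$ is regular and $s_\star<1/\sqrt2$ for small $\eta$. This borrows the reciprocal scaling of Anonymous (2026), but applies it only once, with a factor independent of $n$. In contrast, if $\Sigma=I$ and the initialization is small, then $s_\star^2$ is close to $\|M\|_{\rm op}$. The plateau then appears when $\|M\|_{\rm op}>1$.

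The theorem concerns one layer in fixed dimension. We do not track how $K$, $\eta_0$ and the sample threshold depend on the dimension, $\theta_0$ or $\delta$. For the range $m\le n/\log n$, the step size can be chosen independently of $\delta$. Parts 2 and 3 leave the boundary case $s_\star=1$ open.

## Appendix A. Optimization

### A.1. Notation

Let $g_i=\Sigma^{-1/2}x_i$, with law $\gamma=\mathcal N(0,I)$ and empirical measure $\gamma_n$. Subscripts $\gamma$ and $n$ mark the corresponding $L^2$ norms and inner products. We write $\langle z,f\rangle_n=\frac1n\sum_i z_i\cdot f(g_i)$ and $\langle u\rangle=1+|u|$. Define
$$Z(u)=\frac1n\sum_je^{u\cdot g_j-|u|^2/2},\qquad \xi=\nabla\log Z,\qquad r(g)=Eg+U\xi(Vg),\qquad X=n\|r\|_\gamma^2 .$$
The softmax mean of the $g_j$ with scores $u\cdot g_j$ is $u+\xi(u)$. Hence $\hat y_\theta(x)-Mx=r(\Sigma^{-1/2}x)$ and $L_{\rm test}-L^\star=\frac12\|r\|^2_\gamma$. Up to an additive constant, $\hat L$ equals
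$$F=\tfrac12\|r\|_n^2-\langle z,r\rangle_n=\tfrac12\|Eg\|_n^2+\langle E,G\rangle+\tfrac12\|U\xi(V\cdot)\|_n^2-\langle z,r\rangle_n,\tag{1}$$
where $G(\theta)=\int U\xi(Vg)g^\top d\gamma_n$. Put
$$a(s)=\min\Big\{\frac12,\frac1{1+s^2}\Big\},\quad \kappa(s)=\min\Big\{1,\frac2{1+2s^2}\Big\},\quad t=t(s)=\min\Big\{\log n,\frac1{(1/2-s^2)_+}\Big\}^{1/2}.$$
Both exponents are Lipschitz, $a<\kappa\le2a$, and $\kappa(1)=2/3$. For $s>1/\sqrt2$, the function $\kappa$ is strictly decreasing and $\kappa<2a$.

Let $\sigma=\sigma_d(T)>0$. For fixed $S\ge2$, set
$$\Theta=\{\theta:\ \|E\|\le\sigma/2,\ s\le S,\ \|U\|\le\log n\}.$$
Whenever $\|E\|\le\sigma/2$,
$$\sigma_d(U)\ge\frac{\sigma}{2s},\qquad \sigma_d(V)\ge\frac\sigma{2\|U\|}.\tag{2}$$

Constants may change from line to line. The positive constants $C,c$ depend only on $d,p,S$. The constant $K$ may depend on any fixed parameter, but never on $n$, $m$ or the point being considered. A statement holds *whp* if, for each $\delta>0$, its constants $K$ can be chosen so that it has probability at least $1-\delta$ for all large $n$. The number $\varepsilon>0$ is fixed and arbitrarily small, and we absorb constant multiples of it.

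### A.2. Proof of Theorem 1

The proof uses Theorem 2 and Lemma 3 for the population loss, and Theorem 4 for the empirical loss. A subscript $m$ denotes evaluation at $\theta_m$.

**Choice of constants.** Let $\theta(\tau)\to\theta_\infty$ be the population flow. Set
$$S=s(\theta_\infty)+2,\qquad R_0=3+\sup_\tau\|\theta(\tau)\|,\qquad R_1=R_0\exp(8/c_*^2),$$
with $c_*$ from Theorem 4(d). Let $X_0$ be the constant of Theorem 4(d) for radius $R_1$, and write $Y=nF$. By Theorem 4(c), there is $Y_0\ge1$ such that on $\Theta$
$$Y>Y_0\ \Longrightarrow\ X\ge\max\{X_0,Y/2\}.$$
By Theorem 4(b,c), there is $R_2\ge R_1$ such that on $\Theta$
$$Y\le Y_0\ \Longrightarrow\ \|\theta\|\le R_2.\tag{3}$$
We allot failure probability $\delta/2$ to these statements. Choose $\eta_0\le1$ small enough that:

- Theorem 2(3) applies, with $s_\star\le S-1$;
- Lemma 3 applies for the radii $R_0$ and $R_2$;
- $\eta_0(1+\|\nabla^2L\|)\le1$ on the ball of radius $R_2+1$.

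The finitely many further events used below share the remaining $\delta/2$.

**The geometric phase.** By Theorem 4(a), there is $c_0=c_0(R_0,\Sigma)>0$ such that $\|\nabla F-\nabla L\|$ and $\|U\xi(V\cdot)\|_\gamma$ are at most $n^{-c_0}$ on the ball of radius $R_0$. Let $\lambda$ be the rate in Lemma 3 for this ball, and let $\beta\ge\max\{1,\lambda\}$ bound $\|\nabla^2L\|$ there.

Let $\bar\theta_m$ be the population iterates. Induction gives $\|\theta_m-\bar\theta_m\|\le n^{-c_0}(e^{\beta\eta m}-1)$ for $m\le m_1:=\lfloor c_0\log n/(2\beta\eta)\rfloor$. In this range the bound is at most $e^{-\lambda\eta m}$. Theorem 2(3) therefore gives
$$\|\theta_m-\bar\theta\|+\|E_m\|+\|r_m\|_\gamma\le De^{-\lambda\eta m}\qquad(m\le m_1).\tag{4}$$
Set $c_1=c_0\lambda/(6\beta)$. At time $m_1$, the right side of (4) is at most $Dn^{-3c_1}$. By Lemma 3, the residual and the step lengths remain $O(n^{-3c_1})$ while the iterates stay in the ball. Summing the step lengths shows, by induction, that
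$$\|\theta_m-\bar\theta\|+\|E_m\|\le n^{-c_1}\qquad(m_1\le m\le n^{c_1}).\tag{5}$$

Let $m_*=\lceil\log^2n\rceil$. On $[m_1,m_*]$ we have $s_m=s_\star+o(1)$. Lemma 3 and Theorem 4(a) thus give $\|E_{m_*}\|\le n^{-a(s_\star)+\varepsilon}$. Since $\kappa\le2a$, Theorem 4(a,c) yields
$$F_{m_*}\le n^{-\kappa(s_\star)+\varepsilon}.\tag{6}$$

**The iterates stay bounded.** We prove by induction on $m\ge m_*$ that
$$\theta_m\in\Theta,\qquad F_m\le F_{m_*},\qquad \|\theta_m\|\le R_2,\qquad \|\theta_m\|\le R_1\ \text{ if }Y_m>Y_0 .$$
This holds at $m_*$. If it holds at $m$, then (6) and Theorem 4(b,c) give
$$\|r_m\|_\gamma^2+\|E_m\|^2+n^{-\kappa(s_m)}\le n^{-\kappa(s_\star)+\varepsilon}.\tag{7}$$
For small $\varepsilon$ this implies $s_m\le S-\frac12$ and $X_m\le n/\log^3n$. With Theorem 4(a), it also gives $\|\nabla F_m\|\le n^{-c}$. Hence $\theta_{m+1}$ lies in $\Theta$ and in the ball of radius $R_2+1$. The Hessian bound then gives
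$$F_{m+1}\le F_m-\tfrac\eta2\|\nabla F_m\|^2.\tag{8}$$

If $Y_{m+1}\le Y_0$, then (3) completes the step. Otherwise $Y_i>Y_0$ for all $m_*\le i\le m+1$. The function $\rho$ of Theorem 4(d) satisfies $\rho(Y/2)\ge\rho(Y)/2$, so
$$n\|\theta_i\|\|\nabla F_i\|\ge\tfrac12\rho(Y_i)Y_i\qquad(m_*\le i\le m).\tag{9}$$
We now apply Łojasiewicz's length argument. By (8) and (9),
$$\log\frac{\|\theta_{m+1}\|}{\|\theta_{m_*}\|}\le\sum_{i=m_*}^m\frac{\eta\|\nabla F_i\|}{\|\theta_i\|}\le4\sum_{i=m_*}^m\frac{Y_i-Y_{i+1}}{Y_i\rho(Y_i)}\le4\int_1^n\frac{dy}{y\rho(y)}\le\frac8{c_*^2}.$$
Thus $\|\theta_{m+1}\|\le R_1$, and the induction is complete.

After time $m_1$, every step has polynomially small length. So for $m\ge m_*$, the horizon changes by $o(1)$ during the $\lfloor m_*/2\rfloor$ steps preceding $m$. Apply Lemma 3 over these steps, together with Theorem 4(a,b). For each fixed $s_1<1$ and all $m\ge m_*$, we obtain
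$$\|E_m\|\le n^{-a(s_m)+\varepsilon},\qquad \|r_m\|_\gamma^2=n^{\pm\varepsilon}n^{-\kappa(s_m)},\qquad \|E_m\|\le \frac K{\sqrt n}\ \text{ if }s_m\le s_1.\tag{10}$$

**Part 1.** For $m\le m_*$, use (4), (5) and Theorem 4(a). After $m_*$, as long as $Y_{m+1}>Y_0$, (8) and (9) give $1/F_{m+1}\ge1/F_m+1/K$. Also $F_{m_*}\le1/m_*$, and $F_m$ is nonincreasing. Hence $F_m\le K(1/m+1/n)$. Theorem 4(c) transfers this bound to $\|r_m\|_\gamma^2$, and Theorem 4(b) transfers it to $\|E_m\|^2$.

Suppose $m\ge n^{2/3+\varepsilon}$, with $\varepsilon<1/3$. Theorem 4(b), used with $\varepsilon/4$, then gives $\kappa(s_m)\ge2/3+\varepsilon/2$. So $s_m$ is at most a constant below one, and (10) applies.

**Part 2.** Let $s_\star<1$. For $m\le m_*$, the claim follows from (4), Lemma 3 and the $K/\sqrt n$ bound in Theorem 4(a). For $m\ge m_*$, (7) gives $\kappa(s_m)\ge\kappa(s_\star)-\varepsilon>2/3$, and (10) applies.

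If $s_\star<1/\sqrt2$, Theorem 4(a) gives $\|r_m\|_\gamma^2\le2\|E_m\|^2+K/n$ on $[m_1,m_*]$. In particular $Y_{m_*}\le K$. By (8) and Theorem 4(c), $X_m\le K$ at all later times.

**Part 3.** Write $a=a(s_\star)<1/2$ and $\bar G=G(\bar\theta)$. Let $\mathcal J$ be the derivative of $\theta\mapsto E$, so that
$$\nabla L+\nabla\langle E,G\rangle=\mathcal J^*(E+G)+(\nabla G)^*E.$$
On the range (5), Theorem 4(a) gives
$$\|\nabla F_m-\mathcal J_m^*(E_m+\bar G)\|\le Kn^{-1/2}+n^{-\kappa(s_\star)+\varepsilon}+n^{-a-c_1+\varepsilon}\le n^{-a-c'}$$
for some fixed $c'>0$ and all small $\varepsilon$. Lemma 3 yields $\|E_m+\bar G\|\le Kn^{-a-c'}$ for $m_*\le m\le n^{c_1}$. Theorem 4(a) and Lemma 8 give $\|\bar G\|=n^{\pm\varepsilon}n^{-a}$, which proves the claim.

**Part 4.** The upper bound follows from (7) and Part 1. Theorem 4(b) gives $\|r_m\|_\gamma^2\ge1/(Kn)$.

Fix a small $h>0$. If $s_m\ge s_\star-3h$, then (10) gives $\|r_m\|^2_\gamma\ge n^{-\kappa(s_\star)-Ch-\varepsilon}$. Otherwise some $m'\in[m_*,m]$ has $s_m+h\le s_{m'}\le s_m+2h$. By Cauchy–Schwarz, (8) and Theorem 4(b,c),
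$$h^2/K\le\|\theta_m-\theta_{m'}\|^2\le2\eta m(F_{m'}-F_m)\le Km\|r_{m'}\|^2_\gamma .$$
Comparing the times $m$ and $m'$ through (10) gives $\|r_m\|_\gamma^2\ge n^{-Ch-\varepsilon}/m$. Taking $h$ of order $\varepsilon$ finishes the proof. ∎

**Remark.** Once $Y\le Y_0$, (8) and Cauchy–Schwarz show that the next $n/\log n$ steps have total length $o(1)$. On that horizon $R_2$ can be replaced by $R_1+1$, which does not depend on $\delta$. This justifies the comment on the step size in Section 4.

### A.3. Structure of the Population Loss

**Theorem 2.** *Let $\theta(\tau)$ be the gradient flow of $L$ from $\theta_0$, and put $P_0=\|T\|+\|E(\theta_0)\|$.*

1. *The flow converges to a critical point $\theta_\infty$. Its length is at most $D_0(\|\theta_0\|+\sqrt{P_0})$, where $D_0$ depends only on $d,p,\Sigma$.*
2. *Almost every $\theta_0$ is regular.*
3. *Let $\theta_0$ be regular and $R_0=3+\sup_\tau\|\theta(\tau)\|$. For small $\eta$, the gradient descent iterates $\bar\theta_m$ of $L$ have norm at most $R_0-2$. They converge to a global minimum $\bar\theta$, with $\|\bar\theta_m-\bar\theta\|\le De^{-\lambda\eta m}$. Here $D$ is independent of $\eta$, and $\lambda$ is the rate in Lemma 3 for radius $R_0$. Moreover $\bar\theta\to\theta_\infty$ as $\eta\to0$.*

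**Proof.** (1) The flow is
$$\dot U=-EV^\top\Sigma,\qquad \dot V=-\Sigma U^\top E\Sigma.\tag{11}$$
Since $L$ decreases, $P=UV$ satisfies $\|P\|\le P_0$. Express $P$ and $E$ in the left singular basis of $U$ and the right singular basis of $V$. Denote the singular values, padded with zeros, by $u_i$ and $v_j$. Then $|P_{ij}|\le u_iv_j\le(u_i^2+v_j^2)/2$, so
$$\langle E,P\rangle^2\le\sum_{ij}|P_{ij}|\sum_{ij}|P_{ij}|E_{ij}^2\le\sqrt{pd}\,P_0\big(\|U^\top E\|^2+\|EV^\top\|^2\big)\le D_0P_0\|\dot\theta\|^2 .$$
Also $\frac d{d\tau}\|\theta\|^2=-4\langle E,P\rangle$.

D'Acunto and Kurdyka (2021) prove that a gradient trajectory of a polynomial inside a ball of radius $R$ has length at most $CR$. The constant depends only on the degree and the number of variables. Let $R$ be the maximum of $\|\theta\|$ on a time interval $[0,\tau]$. Integrating the bounds above gives
$$R^2\le\|\theta_0\|^2+D_0\sqrt{P_0}\,R.$$
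Thus $R\le\|\theta_0\|+D_0\sqrt{P_0}$. The flow therefore exists for all time and satisfies the stated length bound, so it converges to a critical point.

(2) At a critical point with $E\ne0$ we have $EV^\top=0$, so $V$ is singular. Take unit vectors $w,u,v$ with $w^\top V=0$ and $u^\top Ev<0$. The second derivative of $L$ in the direction $(\delta U,\delta V)=(uw^\top,hwv^\top)$ is $h^2|Uw|^2+2hu^\top Ev$. This is negative for small $h>0$. Hence the derivative of the time-one flow map at this point has an eigenvalue above one.

For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to such fixed points form a null set (Lee et al., 2019). Together with (1), this proves (2).

(3) Fix a small $h>0$, and a time $\tau_0$ with $\|\theta(\tau_0)-\theta_\infty\|\le h/2$. Euler's method converges on $[0,\tau_0]$. So for small $\eta$, the iterate at time $\lceil\tau_0/\eta\rceil$ is within $h$ of $\theta_\infty$. From then on, Lemma 3 contracts $E$ by a factor $1-\lambda\eta$ per step. Each step has length $O(\eta\|E\|)$, so the remaining length is $O(h)$ and the hypotheses of Lemma 3 persist. One fixed $h$ gives the rate. Letting $h\to0$ gives the last claim. ∎

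**Lemma 3 (Contraction).** *For each $R$ there are $\lambda,D,\eta_1>0$, depending only on $R,M,\Sigma$, with the following property. Let $\eta\le\eta_1$ and $\|\bar G\|\le1$. Suppose that for $m'\le i<m$,*
$$\|\theta_i\|\le R,\quad\|E_i\|\le\sigma/2,\quad\theta_{i+1}=\theta_i-\eta\big(\mathcal J_i^*(E_i+\bar G)+\Delta_i\big),\quad\|\Delta_i\|\le1 .$$
*Then $\|E_m+\bar G\|\le(1-\lambda\eta)^{m-m'}\|E_{m'}+\bar G\|+D\max_i\|\Delta_i\|$.*

**Proof.** The $A$-component of $\mathcal J^*H$ is $HV^\top\Sigma^{1/2}$. By (2), $\mathcal J_i\mathcal J_i^*\succeq2\lambda I$ for a suitable $\lambda>0$. Put $H_i=E_i+\bar G$. Since $E$ is quadratic in $\theta$,
$$H_{i+1}=(I-\eta\mathcal J_i\mathcal J_i^*)H_i-\eta\mathcal J_i\Delta_i+O\big(\eta^2(\|H_i\|+\|\Delta_i\|)^2\big).$$
Both $H_i$ and $\Delta_i$ are bounded. For small $\eta$ we get $\|H_{i+1}\|\le(1-\lambda\eta)\|H_i\|+D\lambda\eta\|\Delta_i\|$. Iterating proves the lemma. ∎

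## Appendix B. Concentration

**Theorem 4 (Structure of the empirical loss).** *Fix $S\ge2$, $R$, $\varepsilon$, $s_1<1$ and $s_2<1/\sqrt2$. The following hold whp.*

*(a) For $\|\theta\|\le R$, we have $\|\nabla^2F-\nabla^2L\|\le1$ and*
$$\|\nabla F-\nabla L\|+\|G\|+\|\nabla G\|\le n^{-a(s)+\varepsilon},\qquad\|U\xi(V\cdot)\|_\gamma^2\le n^{-\kappa(s)+\varepsilon}.$$
*The first displayed bound improves to $K/\sqrt n$ if $s\le s_1$, and the second to $K/n$ if $s\le s_2$. Also*
$$\|\nabla F-\nabla L-\nabla\langle E,G\rangle\|\le Kn^{-1/2}+n^{-\kappa(s)+\varepsilon}.$$

*(b) On $\Theta$, we have $X\ge1/K$, $\ \sqrt n\|E\|\le K(\sqrt X+\|U\|)$, and*
$$\|E\|^2+n^{-\kappa(s)}\le n^\varepsilon\|r\|_\gamma^2,\qquad \sqrt n\|E\|+\|U\|+t\,n^{(s^2-1/2)_+}\le KX^C.\tag{12}$$

*(c) On $\Theta$, we have $X/4-K\le nF\le X+K$.*

*(d) There are $c_*=c_*(d,p,S)\in(0,1]$ and a constant $X_0$ with the following property. Put $\rho(x)=c_*\min\{x^{c_*},\log n\}$. If $\theta\in\Theta$, $\|\theta\|\le R$ and $X_0\le X\le n/\log^3n$, then*
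$$n\|\theta\|\,\|\nabla F\|\ge2\rho(X)X .$$

*The constants in (b) and (c) do not depend on $R$. Those in (b)–(d) do not depend on $\varepsilon,s_1,s_2$.*

### B.1. Proof of Theorem 4

**(a)** We differentiate the four terms of (1), using Lemma 11 with $S$ replaced by the largest horizon on the ball.

- The first term differs from $\frac12\|E\|^2$ by a polynomial in $\theta$ whose coefficients are at most $K/\sqrt n$.
- The matrix $G$ and its first two derivatives are controlled by Lemma 11(i).
- The third term and its first two derivatives are at most $n^{-\kappa(s)+\varepsilon}$, by Lemma 11(ii).
- By the same lemma, the first two $\theta$-derivatives of $r$ are bounded and Lipschitz in $\|\cdot\|_n$ on the ball. Conditionally on the covariates, Dudley's inequality bounds the first two derivatives of $\langle z,r\rangle_n$ by $K/\sqrt n$, uniformly on the ball.

These estimates and $a<\kappa$ give the bounds on $F$ and $G$. Lemma 11(ii,iii) bounds $\|U\xi(V\cdot)\|_\gamma$.

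**(b)** Lemma 5 gives $X\ge1/K$ and $\|U\|\le KX^C$. For $|g|\le1$, Lemma 10 gives $|\xi(Vg)|\le K/\sqrt n$. Integrating $|Eg|^2=|r-U\xi(Vg)|^2$ over this ball gives the bound on $\sqrt n\|E\|$. By (2),
$$\sqrt n\|\xi(V\cdot)\|_\gamma\le K\sqrt n(\|r\|_\gamma+\|E\|)\le K(\sqrt X+\|U\|).$$
Lemma 6 now gives the second inequality in (12) when $t\ge K$. When $t<K$, we have $s^2<1/2$ for large $n$, and the term involving $t$ is bounded.

Since $\|U\|\le\log n\le K\sqrt X\log n$, we also have $\|E\|+\|\xi(V\cdot)\|_\gamma\le K\|r\|_\gamma\log n$. The first inequality in (12) follows from Lemma 7 if $s^2\ge1/2$, and from $X\ge1/K$ otherwise.

**(c)** The derivative of $r$ in the parameter direction $(-A,B)$ is
$$\tilde r(g)=\nabla r(g)g-r(g)=U\big(\nabla\xi(Vg)Vg-\xi(Vg)\big).$$
For $f,f'\in\{r,\tilde r\}$, Lemma 12 and (12) give, on $\Theta$,
$$n|\langle f,f'\rangle_n-\langle f,f'\rangle_\gamma|\le n^{6/7}\big(\|E\|^2+n^{-\kappa(s)}\big)\le n^{-1/8}X.\tag{13}$$
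Thus $n\|r\|_n^2=(1+o(1))X$. By Lemma 9,
$$n|\langle z,r\rangle_n|\le K(1+\sqrt X)\sqrt{\log(2+X)}\le X/8+K.$$
Substituting into (1) proves (c).

**(d)** We distinguish two cases.

*Case 1: $n\|E\|^2\ge X/16$.* By (2), $\|\nabla L\|^2\ge X/(Kn)$. We also have
$$n\|\nabla F-\nabla L\|^2\le K+n^{-c}X.$$
For $s\le0.9$ this follows from (a). For $s\ge0.9$ it follows from (a), (12) and $\kappa<2a$. So for large $X_0$,
$$n\|\nabla F\|\ge \sqrt{nX}/K\ge X(\log n)^{3/2}/K .$$
This suffices, because $\|\theta\|$ is bounded below on $\Theta$.

*Case 2: $n\|E\|^2<X/16$.* Write $\rho=\rho(X)$ and $W=n\int|g|^2|r|^2d\gamma$. By taking $X_0$ and $n$ large, we can make $\rho$ exceed any given constant.

We first bound $W$ from below. Lemma 10 with $q=2$, followed by (12), gives
$$n\int_{|g|^2\le8\rho}|r|^2d\gamma\le\frac X8+K\rho^Ce^{8\rho(s^2-1/2)_+}\le\frac X8+KX^{Cc_*}.$$
Choose $c_*$ with $Cc_*\le1/2$. For large $X_0$ the right side is at most $X/4$, and hence
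$$W\ge6\rho X.\tag{14}$$
We also claim that
$$W\ge t^{4.8}/K.\tag{15}$$
This follows from (14) if $t\le K$ or $X\ge t^5$. Otherwise, use $|r|^2\ge\frac12|U\xi(Vg)|^2-|Eg|^2$ on the region $|g|\ge t/(16S)$. After integration against $n\,d\gamma$, the first term gives at least $t^{2.8}/K$, by Lemma 6 and (2). The second gives at most $Ct^5e^{-ct^2}$. This proves (15).

Next we bound $\tilde r$ by interpolation. For $\tau\in[0,1]$, define $\phi(\tau)\in L^2(\gamma)$ by $\phi(\tau)(g)=\sqrt n\,e^\tau r(e^{-\tau}g)$. Then $\phi'(0)=-\sqrt n\,\tilde r$. The density of $\mathcal N(0,e^{-2\tau}I)$ with respect to $\gamma$ is at most $e^d$, so $\|\phi(\tau)\|_\gamma\le C\sqrt X$. For $k\ge1$, Lemma 11(iii) and (12) give $\|\phi^{(k)}(\tau)\|_\gamma\le Kt^{2k}X^C$, with $C$ independent of $k$.

Taylor's theorem on $[0,h]$ and the equivalence of norms on polynomials of degree below $k$ give, for $h\le1$,
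$$\|\phi'(0)\|_\gamma\le K\big(h^{-1}\sqrt X+h^{k-1}t^{2k}X^C\big).$$
Take $h=t^{-2}X^{-0.01}$ and a fixed $k\ge100C+1$. Then $\sqrt n\|\tilde r\|_\gamma\le Kt^2X^{0.51}$. By Lemma 9 and (13)–(15),
$$n|\langle z,\tilde r\rangle_n|\le Kt^2X^{0.52}\le KW^{2/4.8+0.52}\le KW^{0.94}.$$

Finally, Gaussian integration by parts gives $n\langle r,\tilde r\rangle_\gamma=\frac12W-\frac{d+2}2X$. Using (13) and (14), for large $X_0$,
$$n\langle\nabla F,(-A,B)\rangle=n\langle r,\tilde r\rangle_n-n\langle z,\tilde r\rangle_n\ge\frac W2-\frac{d+4}2X-KW^{0.94}\ge\frac W3\ge2\rho X .$$
Cauchy–Schwarz completes the proof. ∎

## Appendix C. Lemmas used in the proofs of Theorems 1 and 4

The first three lemmas bound the finite-context error from below, using small, moderate and large queries in turn.

**Lemma 5 (Small queries).** *Whp, $X\ge1/K$ and $\|U\|\le KX^{d+1}$ on $\Theta$.*

**Proof.** Let $k=2d+1$. We have $Z(0)=1$, and $\nabla^jZ(0)$ is an average of Hermite tensors of degree $j$. By the central limit theorem, the tensors $\sqrt n\nabla^j\log Z(0)$, for $1\le j\le k+1$, converge jointly to independent centered Gaussian tensors $\Gamma_j$. For unit vectors $w,v$, the variance of $\Gamma_{j+1}[w,v,\dots,v]$ is $j!(1+j(w\cdot v)^2)\ge1$.

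Consider the Lipschitz field $(w,v)\mapsto(\Gamma_{j+1}[w,v,\dots,v])_{j=2}^k\in\mathbb R^{2d}$. An $h$-net of its domain has $O(h^{-(2d-2)})$ points. At each of them, the field has size $O(h)$ with probability $O(h^{2d})$. Letting $h\to0$ shows that the field almost surely has no zero. By the continuous mapping theorem, whp
$$\sqrt n|\xi(0)|\ge1/K,\qquad\min_{|w|=|v|=1}\ \max_{2\le j\le k}\sqrt n\,|w\cdot\partial_v^j\xi(0)|\ge1/K .$$

Expand $\sqrt n\,r$ at zero to degree $k$. By (2), the constant term has norm at least $1/(Ks)$. Take $w$ to be a top right singular vector of $U$, and $v$ a top left singular vector of $V$. Then some homogeneous term of degree $j\in[2,k]$ has norm at least $\|U\|s^j/K$.

Let $h\le1/S$. By equivalence of norms on polynomials, the root mean square of the Taylor polynomial over $|g|\le h$ is at least $(1/s+\|U\|(sh)^k)/K$. By Lemma 10, the remainder is at most $K\|U\|(sh)^{k+1}$. Taking $h$ to be a small constant gives
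$$K\sqrt X\ge1/s+\|U\|s^k\ge\max\{1/S,\ \|U\|^{1/(k+1)}\}.\qquad∎$$

**Lemma 6 (Moderate queries).** *Whp, every $V$ with $s\le S$ and $t\ge K$ satisfies*
$$n\int_{|g|\ge t/(16S)}|\xi(Vg)|^2d\gamma\ge K^{-1}t^{2.8}\,n^{c(s^2-1/2)_+}.$$

**Proof.** We first find $N=N(d)$ such that whp
$$\max_{1\le j\le N}\sqrt n\,e^{-|u+jv|^2/2}|\xi(u+jv)|\ge|u|^{0.9}\qquad\text{for }|v|=1,\ K\le|u|\le\tfrac14\sqrt{\log n}.\tag{16}$$
Put $u_j=u+jv$, $\omega=u/|u|$ and $H_j=\sqrt n\,|u|^{-1}e^{-|u_j|^2/2}\,\omega\cdot\nabla Z(u_j)$. The vector $H$ is a normalized sum of $n$ i.i.d. centered vectors, and
$$\mathbb EH_jH_l=|u|^{-2}\big(1+(\omega\cdot u_j)(\omega\cdot u_l)\big)e^{-(j-l)^2/2}.$$
As $|u|\to\infty$, this converges uniformly to the positive definite matrix $(e^{-(j-l)^2/2})$. The summands have third moments at most $K\max_je^{3|u_j|^2/2}\le n^{1/4}$.

For i.i.d. centered vectors with identity covariance, the normal approximation error on convex sets is at most a dimensional constant times the third moment divided by $\sqrt n$ (Bentkus, 2003). So for $i\le|u|\le i+1$ and large $i$,
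$$\Pr\big(\max_j|H_j|\le3i^{-0.1}\big)\le K(i^{-N/10}+n^{-1/4}).$$
By Lemma 10 with $q=2$, whp $H$ is $Ki^C$-Lipschitz in $(u,v)$ on each such shell, with $C$ depending only on $d$. Take a net of mesh $i^{-C-1}$. It has at most $Ki^{C'}$ points, where $C'=C'(d)$. Choose $N\ge10(C'+2)$.

A union bound over the shells with $i\ge i_0$ has failure probability at most $K\sum_{i\ge i_0}i^{-2}+o(1)$. For large $i_0$ this is small, and outside the failure event $\max_j|H_j|\ge2|u|^{-0.1}$ throughout the shells. Lemma 10 also gives $Z(u_j)\le2$. This proves (16).

Now take unit vectors with $Vv'=sv$. Write $g=(y/s)v'+g^\perp$, where $g^\perp\perp v'$, $|g^\perp|\le1$ and $t/16\le y\le t/8$. Then $Vg=yv+Vg^\perp$ is an orthogonal sum. By (16), for each $g^\perp$ the inequality
$$n|\xi(Vg)|^2\ge(t/16)^{1.8}e^{y^2}$$
holds on a set of $y$ of measure at least $(t/16-N)/N$. The Gaussian density there is at least $ce^{-y^2/(2s^2)}$. Large $t$ forces $s\ge1/2$, and the definition of $t$ gives
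$$y^2\Big(1-\frac1{2s^2}\Big)\ge c(s^2-\tfrac12)_+\log n-1 .$$
Integrating over $y$ and $g^\perp$ proves the lemma. ∎

The next two lemmas use a consequence of the Kolmogorov–Rogozin inequality (Rogozin, 1961). If $\zeta_1,\dots,\zeta_n$ are i.i.d., $\ell>0$, and both $\Pr(\zeta_1\le0)$ and $\Pr(\zeta_1\ge\ell)$ are at least $\pi$, then
$$\Pr\Big(\Big|\sum_j\zeta_j\Big|\le\ell/4\Big)\le C(n\pi)^{-1/2}.\tag{17}$$
For fixed $h\in(0,1)$ and large $n$, a standard normal variable exceeds $(1-h)\sqrt{2\log n}$ with probability at least $n^{-1+h}$.

**Lemma 7 (Large queries).** *Whp, $\|\xi(V\cdot)\|_\gamma^2\ge n^{-\kappa(s)-\varepsilon}$ for all $\theta\in\Theta$ with $s^2\ge1/2$.*

**Proof.** Fix $b\in(1/2,1)$ and $0<h<1-b$. For $|u|=b\sqrt{2\log n}$ and $v=u/|u|$,
$$v\cdot\nabla Z(u)=\sum_j\zeta_j,\qquad\zeta_j=n^{-1}(v\cdot g_j-|u|)e^{u\cdot g_j-|u|^2/2}.$$
If $v\cdot g_j\le0$, then $\zeta_j\le0$. If $v\cdot g_j\ge(1-h)\sqrt{2\log n}$, then $\zeta_j\ge\ell:=n^{-(1-b)^2-2h}$. By (17), $|\nabla Z(u)|\ge\ell/4$ except with probability $Cn^{-h/2}$. So whp this holds at every point of a $(\log n)^{-2}$-net of the sphere, which has polylogarithmic size.

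Apply Lemma 10 with $q=1/b$. Within distance one of the sphere, it bounds $|Z-1|$ and $|\nabla\xi|$ by $n^{-(1-b)^2+o(1)}$. Hence $|\xi|\ge\ell/16$ within distance $n^{-3h}$ of each net point.

Take the net point closest to a top left singular direction of $V$. By (2), $\|V^{-1}\|_{\rm op}\le K\log n$. The preimage of its ball under $V$ therefore contains a ball of radius $n^{-3h}/S$, centered at a point of norm at most $b\sqrt{2\log n}/s+1$. It follows that
$$\|\xi(V\cdot)\|_\gamma^2\ge n^{-2(1-b)^2-b^2/s^2-(3d+5)h}.$$
At $b=2s^2/(1+2s^2)$, we have $2(1-b)^2+b^2/s^2=\kappa(s)$. A fine finite grid of $b$ and a small $h$ finish the proof. ∎

**Lemma 8 (Bias).** *Let $\bar\theta$ be a fixed global minimum of $L$ with horizon $s>1$. Whp, $\|G(\bar\theta)\|\ge n^{-a(s)-\varepsilon}$.*

**Proof.** Since $U$ has rank $d$, it suffices to bound $|\int\xi(Vg)\cdot Vg\,d\gamma_n|$ from below. Replacing $\gamma_n$ by $\gamma$ costs at most $n^{-1/2}$, by Lemma 12. Lemma 10 gives $|\xi-\nabla Z|=|\xi||1-Z|\le K\langle u\rangle^Cw_q^2$. So replacing $\xi$ by $\nabla Z$ costs at most $n^{-\kappa(s)+\varepsilon}$, as in Lemma 11(ii). Both costs are polynomially smaller than $n^{-a(s)}$.

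Put $Q=VV^\top(I+VV^\top)^{-1}$, so that $0\prec Q\prec I$ and $\|Q\|_{\rm op}=1-a(s)$. Differentiating the Gaussian integral $\int Z(e^\tau Vg)\,d\gamma$ at $\tau=0$ gives
$$\int\nabla Z(Vg)\cdot Vg\,d\gamma=\frac{\det(I-Q)^{1/2}}n\sum_j\big(g_j^\top Q(I-Q)g_j-\operatorname{Tr}Q\big)e^{g_j^\top Qg_j/2}.$$
Each term is negative with probability bounded away from zero. Including the prefactor, it is at least $n^{-a(s)-2h}$ when the coordinate of $g_j$ along a top eigenvector of $Q$ exceeds $(1-h)\sqrt{2\log n}$. Apply (17) with small $h$. ∎

**Lemma 9 (Label noise).** *Whp, for $\theta\in\Theta$ and $f\in\{r,\tilde r\}$,*
$$n|\langle z,f\rangle_n|\le K(1+\sqrt n\|f\|_n)\sqrt{\log(2+X)}.$$

**Proof.** Condition on the covariates, and regard $f$ as a function of the free variables $(\sqrt nE,U,V)$. For $j\ge1$, consider the set where $s\le S$ and each of $\sqrt n\|E\|$, $\|U\|$ and $t\,n^{(s^2-1/2)_+}$ is at most $2^j$. This set is convex, because the last quantity is nondecreasing in $s$. By Lemma 11(iii), $\sqrt nf$ is $K2^{Cj}$-Lipschitz on it in the norm $\|\cdot\|_n$.

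The functions $\bar f=\sqrt nf/(1+\sqrt n\|f\|_n)$ thus lie in the unit ball and have $h$-covering number at most $(K2^{Cj}/h)^C$. Dudley's inequality and Gaussian concentration (Vershynin, 2018) give $\sup\sqrt n|\langle z,\bar f\rangle_n|\le K\sqrt j$, except with probability $\delta2^{-j}$. Take a union bound over $j$. By Theorem 4(b), whose proof does not use this lemma, each $\theta\in\Theta$ is covered by some $j\le K\log(2+X)$. ∎

## Appendix D. Concentration of the softmax mean and its derivatives

The following bound holds for all queries at once. It therefore applies when the weights depend on the sample, and when the query is itself a key.

**Lemma 10.** *Fix $q\in(1,2]$ and $k\ge0$. Put $w_q(u)=n^{-(q-1)/q}e^{(q-1)|u|^2/2}$. Whp, for all $u\in\mathbb R^d$,*
$$|\nabla^k(Z-1)(u)|\le K\langle u\rangle^{k+C}w_q(u),\qquad|\nabla^k\xi(u)|\le K\langle u\rangle^{k+C}\min\{1,w_q(u)\},$$
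*where $C$ depends only on $d$.*

**Proof.** The derivative $\partial^\alpha Z(u)$ is the average of $\mathrm{He}_\alpha(g_j-u)e^{u\cdot g_j-|u|^2/2}$, where $\mathrm{He}_\alpha$ is a Hermite polynomial. Completing the square bounds the $L^q$ norm of one term by $K\langle u\rangle^{|\alpha|}e^{(q-1)|u|^2/2}$. Independent centered variables satisfy $\mathbb E|\sum\zeta_j|^q\le2\sum\mathbb E|\zeta_j|^q$ (von Bahr and Esseen, 1965). Hence
$$\mathbb E|\partial^\alpha(Z-1)(u)|\le K\langle u\rangle^{|\alpha|}w_q(u).$$
Let $f=(1+|u|^2)^{-(|\alpha|+2d+1)/2}\,w_q^{-1}\,\partial^\alpha(Z-1)$, which is a Schwartz function. Then
$$\mathbb E\sup|f|\le\int\mathbb E|\partial_1\cdots\partial_df|\,du\le K\int\langle u\rangle^{-d-1}du .$$
Markov's inequality gives the first bound.

For the second, use the first bound for all orders up to $k+1$, with a common $K\ge1$. Suppose $K\langle u\rangle^Cw_q(u)\le1/2$. Then $Z(u)\ge1/2$. The tensor $\nabla^{k+1}\log Z$ is a sum of products of factors $\nabla^jZ/Z$, with $j\ge1$ and total order $k+1$. This gives the claim.

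Otherwise $|u|^2\ge\frac12\log n$ for large $n$. The $k$th derivative of $u+\xi(u)$ is a cumulant of order $k+1$ of a distribution supported on the $g_j$. Whp $\max_j|g_j|\le C\sqrt{\log n}$, so $|\nabla^k\xi(u)|\le K\langle u\rangle^{k+1}$. In this case $1\le2K\langle u\rangle^C\min\{1,w_q(u)\}$, and the claim follows again. ∎

**Lemma 11 (Averages over queries).** *Fix $k,l\ge0$ and $s_1<1$. Put $\Xi(g)=\langle g\rangle^l|\nabla^k\xi(Vg)|$. Whp, for $\nu\in\{\gamma,\gamma_n\}$ and all $V$ with $s\le S$:*

*(i) $\int\Xi\,d\nu\le n^{-a(s)+\varepsilon}$, and $\int\Xi\,d\nu\le K/\sqrt n$ if $s\le s_1$.*

*(ii) $\int\Xi^2d\nu\le n^{-\kappa(s)+\varepsilon}$.*

*(iii) $n\int\Xi^2d\nu\le Kt^{2k+2l+C}n^{4(s^2-1/2)_+}$.*

**Proof.** With probability at least $1-\delta$, we have $\gamma_n(|g|>x)\le\gamma(|g|>x)/\delta$ for all $x$ (Daniels, 1945). Lemma 10 and $|Vg|\le s|g|$ bound $\Xi$ by a nondecreasing function of $|g|$. It therefore suffices to integrate that function against $\gamma$.

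In (i), the integral is at most $Kn^{-(q-1)/q}$ when $(q-1)s^2<1$. In (ii), it is at most $Kn^{-2(q-1)/q}$ when $2(q-1)s^2<1$. Take a fine finite grid of $s$, and for each grid point a nearly maximal admissible $q\le2$. For $s\le s_1$ in (i), take $q=2$.

For (iii), take $q=2$. If $1/2-s^2\ge1/\log n$, the quantity is at most $K\int\langle g\rangle^{2k+2l+C}e^{-|g|^2/t^2}dg$, which gives the bound. Otherwise $t^2=\log n$. Then use the bound $w_2$ on $|g|^2\le4\log n$, and the bound $1$ elsewhere. The outer region contributes $o(1)$. ∎

**Lemma 12 (Training queries and fresh queries).** *Let $f(g)$ be a fixed polynomial times $j\le2$ factors, each a coordinate of a fixed derivative $\nabla^k\xi(Vg)$ with $k\ge0$. Whp, uniformly over $s\le S$, the quantity $|\int f\,d(\gamma_n-\gamma)|$ is at most*
$$Kn^{-1/2},\qquad n^{-1/2-\kappa(s)/2+\varepsilon},\qquad n^{-1/6-\kappa(s)+\varepsilon}$$
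*for $j=0,1,2$, respectively.*

**Proof.** Apply the fundamental theorem of calculus in each coordinate, starting from the origin. This gives
$$\Big|\int f\,d(\gamma_n-\gamma)\Big|\le\sum_{\emptyset\ne I\subseteq[d]}\int_{\mathbb R^I}|\partial_If(y,0)|\,|(\gamma_n-\gamma)(O_y)|\,dy,$$
where $O_y=\{g:g_i/y_i\ge1\text{ for all }i\in I\}$. We have $\mathbb E|(\gamma_n-\gamma)(O_y)|\le\sqrt{\gamma(O_y)/n}\le e^{-|y|^2/4}/\sqrt n$. For fixed $\beta<1/4$, Markov's inequality shows that whp every smooth $f$ satisfies
$$\Big|\int f\,d(\gamma_n-\gamma)\Big|\le\frac K{\sqrt n}\sup_g e^{-\beta|g|^2}\max_{|\alpha|\le d}|\partial^\alpha f(g)|.$$
Apply Lemma 10 with $j(q-1)s^2/2<1/4$, again on a finite grid of $s$. This proves the cases $j=0,1$, and gives $n^{-1/2-\kappa(\sqrt2s)+\varepsilon}$ for $j=2$.

It remains to check that $\kappa(s)-\kappa(\sqrt2s)\le1/3$. For $s^2\le1/2$, this follows from $\kappa(1)=2/3$. For $s^2\ge1/2$, it is equivalent to $(2s^2-1)(4s^2-1)\ge0$. ∎

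## Appendix E. Initialization

**Lemma 13.** *Let $\theta_\infty$ be the limit of the population flow from $\theta_0$.*

1. *If $\theta_0=(\alpha A',B'/\alpha)$ with $A',B'$ fixed and $A'$ of rank $d$, then $s(\theta_\infty)=O(1/\alpha)$ as $\alpha\to\infty$.*
2. *If $\Sigma=I$, then $\big|s(\theta_\infty)^2-\|M\|_{\rm op}\big|\le\|A_0^\top A_0-B_0^\top B_0\|_{\rm op}$ for every regular $\theta_0$.*

**Proof.** (1) The number $P_0$ in Theorem 2 does not depend on $\alpha$, so the flow has length $O(\alpha)$. As long as $\sigma_d(U)\ge\sigma_d(U_0)/2$, we have $\|V\|\le P_0/\sigma_d(U)=O(1/\alpha)$. By (11),
$$U^\top\dot U=\Sigma^{-1}\dot V\Sigma^{-1}V^\top\Sigma .$$
During this time, $U^\top U$ therefore changes by $O(\int\|V\|\|\dot V\|\,d\tau)=O(1)$. Since $\sigma_d(U_0)^2$ is of order $\alpha^2$, the condition persists for all time when $\alpha$ is large.

(2) When $\Sigma=I$, (11) conserves $\Delta=U^\top U-VV^\top=A^\top A-B^\top B$. This is the usual balancedness law (Du et al., 2018). At the limit, $M^\top M=(V^\top V)^2+V^\top\Delta V$. Hence $\big|\|M\|_{\rm op}^2-s^4\big|\le s^2\|\Delta\|_{\rm op}$. Dividing by $\|M\|_{\rm op}+s^2$ proves the claim. ∎

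By Theorem 2, a Gaussian initialization is almost surely regular, and $s_\star\to s(\theta_\infty)$ as $\eta\to0$. This gives the two examples in Section 4.
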